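\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{On the Consistency of Adversarial Training in Linear Regression:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training minimizes a loss that is not smooth. The main theorem of Xing, Song and Cheng (2021) states that, in low-dimensional linear regression, training with a smoothed attack recovers the minimal adversarial risk and its minimizer. Their proof uses uniform concentration of gradients and an auxiliary smooth objective. We give a short proof that needs neither. The smoothed attack is feasible and nearly optimal, so each update is an approximate subgradient step on a strongly convex risk, and one recursion yields consistency. The proof needs only $d/n\to0$, allows any vanishing step size, and covers the unsmoothed attack. We also show that the published statement needs two corrections. It requires a lower bound on the noise level, for which we give the necessary and sufficient condition. Its claim that the loss falls at every iteration is true outside three shrinking regions, and can fail in each of them.
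\end{abstract}

\section{INTRODUCTION}

A predictor that is accurate on clean data may fail when an adversary moves its input slightly. The usual defense is adversarial training, which fits the model to attacked copies of the sample \citep{madry2018}. A basic question is whether the output of this iterative procedure is robust on new data.

We study the question for linear predictors, squared loss and $\mathcal L_2$ attacks of a fixed strength $\epsilon\ge0$. The attack and the adversarial risk are
\[
A_\epsilon(\theta,x,y)\in\argmax_{\|a\|\le\epsilon}\big(\theta^\top(x+a)-y\big)^2,
\qquad
R(\theta):=\E\big(\theta^\top(x+A_\epsilon(\theta,x,y))-y\big)^2 .
\]
Because $R$ has a kink, \citet{xing2021a} train with a shrunken attack $A_{\epsilon,\xi}$, recalled in Section~\ref{sec:low}. Algorithm~\ref{alg} is their procedure. The attacked inputs are held fixed when the gradient is taken.

\begin{algorithm}[ht]
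\caption{Adversarial Training of a Linear Model}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} sample $(x_i,y_i)_{i\le n}$, starting point $\theta^{(0)}$, parameters $\epsilon,\xi,\eta,T$.
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE $\widetilde x_i=x_i+A_{\epsilon,\xi}(\theta^{(t)},x_i,y_i)$ for $i=1,\dots,n$.
\STATE $g(\theta^{(t)})=\frac2n\sum_{i=1}^n(\widetilde x_i^\top\theta^{(t)}-y_i)\,\widetilde x_i$.
\STATE $\theta^{(t+1)}=\theta^{(t)}-\eta\, g(\theta^{(t)})$.
\ENDFOR
\STATE {\bfseries Output:} $\theta^{(T)}$.
\end{algorithmic}
\end{algorithm}

Three lines of research bear on this problem. The first concerns robust estimators apart from any training algorithm. Explicit forms of the adversarial loss in linear regression are used by \citet{javanmard2020} and \citet{ribeiro2022}. For the noiseless risk, \citet{xingzhang2020} show that the Hessian is positive definite off the kinks, and they construct a minimax optimal plug-in estimator. Rademacher bounds for adversarial losses appear in \citet{khim2018} and \citet{yin2019}. The second line concerns training itself: convergence under a locally strongly concave inner problem \citep{wang2019}, algorithmic stability \citep{xing2021b,xiao2022}, and test error in classification \citep{li2023}. The last of these, like our proof, combines convexity with uniform convergence of loss values. The third line is inexact convex optimization, from which we borrow two standard ideas. An approximate inner maximizer supplies an approximate subgradient \citep{larsson2003,devolder2014}, and subgradient steps are analyzed through the squared distance to the solution set \citep{nedic2010,johnstone2020}.

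The closest work is \citet{xing2021a}, whose Theorem~2 is our subject. Its proof bounds the empirical gradient uniformly by a covering argument with a six-term decomposition, compares the mean update with the gradient of an auxiliary smooth loss, and then applies a descent argument to that loss. We know of no other proof. We make three contributions.

First, we prove consistency by concentrating loss values instead of gradients. The probabilistic input is reduced to averages of three scalar functions, and the optimization to one recursion (Theorem~\ref{thm:main}).

Second, the proof gives more. It is non-asymptotic, it replaces the condition $d\log n/\sqrt n\to0$ by $d/n\to0$, and it does not tie $\eta$ to $\xi$. It allows $\xi=0$, so smoothing is not needed for consistency.

Third, we determine how much of the published statement is true. Read literally, it is false in two respects: its limits fail when the noise is very small, and the loss need not decrease at every iteration. Theorem~\ref{thm:main} restricts the statement in only these two respects, and Section~\ref{sec:sharp} gives a counterexample for each restriction.

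Recently, \citet{sabelli2026} derived the dynamics of streaming adversarial SGD in high dimension and found that no constant learning rate guarantees monotone descent. That result concerns single-sample updates with the exact attack. Our examples use full gradients, a vanishing step size and the smoothed attack.

Throughout, the sample is i.i.d.\ from the model of \citet{xing2021a},
\begin{equation}\label{eqn:model}
y=\theta_0^\top x+\sigma\zeta,\qquad x\sim N(0,\Sigma),\quad \zeta\sim N(0,1),
\end{equation}
where $x\in\mathbb R^d$ and $\zeta$ are independent, and the eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. The quantities $d,\Sigma,\theta_0,\sigma$ may vary with $n$. We put $v^2:=\|\theta_0\|_\Sigma^2+\sigma^2>0$, where $\|a\|_\Sigma^2=a^\top\Sigma a$.

\section{LOW DIMENSIONAL ASYMPTOTICS}\label{sec:low}

We first describe the landscape of $R$ and state the theorem, and then explain why its conditions are needed.

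\subsection{Linear regression model}

For a given $\theta$, write
\[
r=x^\top\theta-y,\qquad b=\|\theta\|,\qquad \rho=\rho(\theta)=\sqrt{\|\theta-\theta_0\|_\Sigma^2+\sigma^2}.
\]
The attacked loss equals $(|r|+\epsilon b)^2$, and $r\sim N(0,\rho^2)$. With $c_0=\sqrt{2/\pi}<1$, this gives
\begin{equation}\label{eqn:population}
R(\theta)=\rho^2+2c_0\epsilon\rho b+\epsilon^2b^2
=c_0(\rho+\epsilon b)^2+(1-c_0)(\rho^2+\epsilon^2b^2).
\end{equation}
The second form displays the curvature of $R$ without any differentiation.

\begin{prop}\label{prop:geo}
Let $\mu=(1-c_0)\lambda$. Then $R-\mu\|\cdot\|^2$ is convex. If $K$ is a nonempty sublevel set of $R$ and $u$ is the point of $K$ nearest to $\theta$, then
\begin{equation}\label{eqn:growth}
R(\theta)-R(u)\ge\mu\|\theta-u\|^2 .
\end{equation}
\end{prop}

In particular $R$ has a unique minimizer $\theta^*$. Let $R^*=R(\theta^*)$. The surrogate attack of \citet{xing2021a} is
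\[
A_{\epsilon,\xi}=sA_\epsilon,\qquad s=\frac{2|r|b}{\sqrt{4r^2b^2+\xi^2}},
\]
with $s=1$ if $\xi=0$. Writing $\Pn$ for the sample average, the empirical and population surrogate losses are
\[
\widehat R_\xi(\theta)=\Pn(|r|+\epsilon sb)^2,\qquad R_\xi(\theta)=\E(|r|+\epsilon sb)^2 .
\]
Theorem~2 of that paper assumes $\|\theta^{(0)}\|\le B_0v$ and, for a large constant $L$,
\begin{equation}\label{eqn:tuning}
\frac{\xi}{v^2}=\frac{d\log n}{\sqrt n}\to0,\qquad \eta=\frac{\xi}{v^2L},\qquad T=\Big\lceil\frac{v^2\log\log n}{\xi}\Big\rceil .
\end{equation}
It asserts that $R_\xi(\theta^{(t)})$ decreases at each iteration with probability tending to one, and that in probability
\begin{equation}\label{eqn:limits}
\frac{R_\xi(\theta^{(T)})-R^*}{v^2}\to0\qquad\text{and}\qquad\frac{\|\theta^{(T)}-\theta^*\|}{v}\to0 .
\end{equation}

\begin{theorem}\label{thm:main}
Under model (\ref{eqn:model}), let $\xi\ge0$, $\eta>0$ and
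\[
\delta:=\Big(\frac dn\Big)^{1/6}+\frac{\xi}{\sigma v}+\eta,
\]
where the middle term is $0$ if $\xi=0$. There are $C,\delta_0>0$, depending only on $B_0,\lambda,\Lambda$ and an upper bound on $\epsilon$, with the following property. If $\delta\le\delta_0$, then with probability at least $1-C\delta$, for every $\theta^{(0)}$ with $\|\theta^{(0)}\|\le B_0v$ and every $t\ge0$:
\begin{enumerate}
\item[(a)] $\displaystyle \frac{|R_\xi(\theta^{(t)})-R^*|}{v^2}+\frac{\|\theta^{(t)}-\theta^*\|}{v}\le C\big(e^{-\mu\eta t/2}+\sqrt\delta\big)$;
\item[(b)] $R_\xi(\theta^{(t+k)})\le R_\xi(\theta^{(t)})+Cv^2\sqrt\delta$ for all $k\ge0$;
\item[(c)] $R_\xi(\theta^{(t+1)})<R_\xi(\theta^{(t)})$ whenever $\|\theta^{(t)}-\theta^*\|$, $\|\theta^{(t)}\|$ and $\rho(\theta^{(t)})$ are all at least $\delta^{1/10}v$.
\end{enumerate}
In particular, (\ref{eqn:limits}) holds whenever $\delta\to0$ and $\eta T\to\infty$. This includes the tuning (\ref{eqn:tuning}) with any fixed $L>0$, provided $\xi/(\sigma v)\to0$.
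\end{theorem}

The proof is in Appendix~\ref{app:main}. It starts from one observation: inputs attacked for the parameter $\theta$ are also admissible perturbations for every other parameter $u$. Hence the convex quadratic that Algorithm~\ref{alg} differentiates lies below the empirical adversarial loss everywhere, and almost touches it at $\theta$. Its gradient is therefore an approximate subgradient of $R$, whether or not $R$ is differentiable at $\theta$.

\begin{remark}
Under (\ref{eqn:tuning}), the condition $\xi/(\sigma v)\to0$ reads $\sigma/v\gg d\log n/\sqrt n$. It is automatic when the signal-to-noise ratio is bounded, for instance in every fixed model with $\sigma>0$. In that case the condition on $\rho$ in (c) is also automatic for large $n$, since $\rho\ge\sigma$.
\end{remark}

\subsection{Necessity of the conditions}\label{sec:sharp}

The published statement bounds the signal-to-noise ratio only from below, although a lower bound on $\sigma$ appears in the last step of its proof. Some such bound is needed. Suppose $\sigma=0<\xi$ and $\theta^{(0)}=\theta_0$. All residuals and all surrogate attacks then vanish, so the algorithm never moves and $R_\xi(\theta^{(T)})=0$. Yet $R^*>0$ for every $\epsilon>0$, and $\theta^*=0$ for large $\epsilon$. The next result locates the threshold.

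\begin{prop}\label{prop:noise}
Assume (\ref{eqn:model}) and (\ref{eqn:tuning}), and suppose that $\xi/(\sigma v)$ does not tend to $0$. If $0<\epsilon<c_0\sqrt\lambda$ and $\theta^{(0)}=\theta_0$, then (\ref{eqn:limits}) fails.
\end{prop}

Thus, under (\ref{eqn:tuning}), the limits (\ref{eqn:limits}) hold for all fixed $\epsilon$ and all starting points of norm $O(v)$ \emph{if and only if} $\xi/(\sigma v)\to0$.

We turn to monotonicity. The published proof argues descent only for its auxiliary loss, and only away from $\theta^*$. For $R_\xi$ itself, none of the three conditions in Theorem~\ref{thm:main}(c) can be dropped.

\begin{prop}\label{prop:descent}
Let $d=\Sigma=v=1$, and use (\ref{eqn:tuning}) with any fixed $L>0$.
\begin{enumerate}
\item[(i)] Let $\theta_0=\sigma=1/\sqrt2$ and $\theta^{(0)}=0$. There is a fixed $\epsilon$ with $\theta^*>0$ such that, with probability tending to one, $R_\xi$ strictly increases at some step $t<T$ with $\theta^{(t)}=O(\xi)$.
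\item[(ii)] In the same model, there are starting points $\theta^{(0)}\to\theta^*$ from which the first step does not strictly decrease $R_\xi$.
\item[(iii)] Let $\sigma=\xi^{2/3}$, $\epsilon=2$ and $\theta^{(0)}=\theta_0=\sqrt{1-\sigma^2}$. Then $\theta^*=0$ and, with probability tending to one, $R_\xi$ strictly increases at some step $t<T$ with $|\theta^{(t)}-\theta_0|\le\sqrt\xi$.
\end{enumerate}
\end{prop}

In all three examples $\delta\to0$, so by Theorem~\ref{thm:main}(b) any rise in the loss is $o(v^2)$. Both propositions are proved in Appendix~\ref{app:sharp}.

\section{CONCLUSION AND FUTURE WORKS}

In low-dimensional linear regression, consistency of adversarial training follows from three facts: the attack is feasible, it is nearly optimal on average, and the population risk is strongly convex. Smoothness is used only to obtain strict descent.

Two questions remain. We have not optimized the exponents in Theorem~\ref{thm:main}, and it would be useful to know which tunings of Algorithm~\ref{alg} attain the squared error $v^2d/n$ that \citet{xingzhang2020} obtain for their plug-in estimator. Also, we have not treated the two-layer networks or the high-dimensional models of \citet{xing2021a}. For networks the loss with frozen attacks is no longer convex, so an approximate version of our argument would be needed.

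\newpage
\appendix

\noindent Appendix~\ref{app:main} contains the whole proof of Proposition~\ref{prop:geo} and Theorem~\ref{thm:main}. Appendix~\ref{app:sharp} contains the counterexamples and is not used in that proof.

\section{Proofs for the linear model}\label{app:main}

Dividing $y,\theta_0,\sigma,\theta^{(0)}$ by $v$ and $\xi$ by $v^2$ leaves the attacks and $\delta$ unchanged. It divides the iterates by $v$ and the losses by $v^2$. So we assume $v=1$ from now on. Then $\sigma\le1$, $\|\theta_0\|\le\lambda^{-1/2}$ and $R(0)=1$.

Constants $C$ may change from line to line and depend only on the quantities listed in Theorem~\ref{thm:main}. We take $\delta_0\le1$ as small as needed, and $Z$ denotes a standard normal variable. By (\ref{eqn:population}),
\begin{equation}\label{eqn:size}
\lambda\|\theta-\theta_0\|^2\le\rho^2\le R(\theta)\le C(1+\|\theta\|^2),
\end{equation}
and $R$ is $C$-Lipschitz on any ball of constant radius about the origin.

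\begin{proof}[Proof of Proposition~\ref{prop:geo}]
Both $\rho$ and $b$ are norms of affine functions of $\theta$, so $(\rho+\epsilon b)^2$ is convex. The quadratic $\rho^2-\lambda b^2$ is convex too, and (\ref{eqn:population}) gives the first claim. For the second, assume $\theta\notin K$ and let $0<a<1$. The point $u+a(\theta-u)$ is nearer to $\theta$ than $u$ is, so it lies outside $K$. Hence
\[
R(u)\le R(u+a(\theta-u))\le(1-a)R(u)+aR(\theta)-\mu a(1-a)\|\theta-u\|^2 .
\]
Subtract $R(u)$, divide by $a$, and let $a\to0$.
\end{proof}

We use two textbook bounds for i.i.d.\ vectors $z_1,\dots,z_n\sim N(0,I_p)$. For $f:\mathbb R\to\mathbb R$ put
\[
U(f):=\sup_{\|w\|=1}\big|\Pn f(w^\top z)-\E f(Z)\big| .
\]
If $f$ is $\ell$-Lipschitz and $\omega_i$ are independent random signs, then symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{ledoux1991}, applied to $f-f(0)$, give
\begin{equation}\label{eqn:lip}
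\E\, U(f)\le4\ell\,\E\Big\|\frac1n\sum_{i=1}^n\omega_iz_i\Big\|\le4\ell\sqrt{p/n}.
\end{equation}
If $f(q)=q^2$, then the sample covariance bound \citep[Theorem~4.7.1]{vershynin2018} gives
\begin{equation}\label{eqn:cov}
\E\, U(f)=\E\|\Pn zz^\top-I_p\|_{\rm op}\le C\big(\sqrt{p/n}+p/n\big).
\end{equation}

\begin{lemma}\label{lem:values}
Let $\delta\le1$. With probability at least $1-C\delta$, the following holds for every $\theta\in\mathbb R^d$: each of $\widehat R_0(\theta)$, $\widehat R_\xi(\theta)$ and $R_\xi(\theta)$ is within $C\delta(1+\|\theta\|^2)$ of $R(\theta)$, and $\|g(\theta)\|^2\le C(1+\|\theta\|^2)$.
\end{lemma}

\begin{proof}
Let $z=(\Sigma^{-1/2}x,\zeta)\sim N(0,I_{d+1})$. For each $\theta$ there is a deterministic unit vector $w$ with $r=\rho\,w^\top z$. The function $\varphi(q)=\delta^2/(q^2+\delta^2)$ is $(1/\delta)$-Lipschitz, and $\E\varphi(Z)\le(2\pi)^{-1/2}\int\varphi\le2\delta$. Since $\sqrt{d/n}\le\delta^3$, the bounds (\ref{eqn:lip}) and (\ref{eqn:cov}) give $\E\,U(f)\le C\delta^2$ for each of $f(q)=q^2$, $|q|$ and $\varphi(q)$. By Markov's inequality, with probability at least $1-C\delta$ all three satisfy $U(f)\le\delta$. We work on this event.

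Expanding the square gives $|\widehat R_0(\theta)-R(\theta)|\le\delta(\rho^2+2\epsilon\rho b)\le C\delta(1+b^2)$.

For $\xi>0$, the loss forgone by shrinking the attack is
\[
G:=(|r|+\epsilon b)^2-(|r|+\epsilon sb)^2=2\epsilon|r|b(1-s)+\epsilon^2b^2(1-s^2).
\]
Here $1-s\le1-s^2=\xi^2/(4r^2b^2+\xi^2)$, so $2|r|b(1-s)\le\xi/2$. Also $b^2(r^2+\xi^2)\le(1+b^2)(4r^2b^2+\xi^2)$. Therefore
\begin{equation}\label{eqn:gap}
\frac{\epsilon^2b^2\xi^2}{4r^2b^2+\xi^2}\le G\le\frac{\epsilon\xi}2+\epsilon^2(1+b^2)\frac{\xi^2}{r^2+\xi^2}.
\end{equation}
As $|r|\ge\sigma|w^\top z|$ and $\xi\le\sigma\delta\le\delta$, the last fraction is at most $\varphi(w^\top z)$, whose sample and population means are at most $3\delta$. So $\widehat R_0-\widehat R_\xi=\Pn G$ and $R-R_\xi=\E G$ both lie in $[0,C\delta(1+b^2)]$.

Finally, every unit vector $e$ has $\Pn(e^\top x)^2\le2\Lambda$, and $\|\widetilde x-x\|\le\epsilon$. By Cauchy--Schwarz,
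\[
(e^\top g(\theta))^2\le4\widehat R_\xi(\theta)\,\Pn(e^\top\widetilde x)^2\le C\widehat R_0(\theta)\le C(1+b^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:values}.

\medskip\noindent\textbf{The update is an approximate subgradient.}
Freeze the inputs $\widetilde x_i$ attacked at $\theta$. The convex function $u\mapsto\Pn(\widetilde x^\top u-y)^2$ has value $\widehat R_\xi(\theta)$ and gradient $g(\theta)$ at $u=\theta$. It is at most $\widehat R_0(u)$, because $\|\widetilde x_i-x_i\|\le\epsilon$. Thus $\widehat R_0(u)\ge\widehat R_\xi(\theta)+g(\theta)^\top(u-\theta)$. By Lemma~\ref{lem:values}, for all $\theta$ and $u$,
\begin{equation}\label{eqn:key}
R(u)\ge R(\theta)+g(\theta)^\top(u-\theta)-C\delta(1+\|\theta\|^2+\|u\|^2).
\end{equation}

\medskip\noindent\textbf{Parts (a) and (b).}
Let $K$ be a nonempty sublevel set of $R$ whose points have norm at most $B$. Let $u$ be the point of $K$ nearest to $\theta^{(t)}$, and let $D_t=\|\theta^{(t)}-u\|$, so that $\|\theta^{(t)}\|\le B+D_t$. By (\ref{eqn:key}), (\ref{eqn:growth}), the bound on $g$, and $\eta\le\delta$,
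\begin{align*}
D_{t+1}^2&\le D_t^2-2\eta\,g(\theta^{(t)})^\top(\theta^{(t)}-u)+\eta^2\|g(\theta^{(t)})\|^2\\
&\le(1-2\mu\eta)D_t^2+C\eta\delta(1+B^2+D_t^2).
\end{align*}
For small $\delta_0$ we have $C\delta\le\mu$ and $\mu\eta\le1$, so $D_{t+1}^2\le(1-\mu\eta)D_t^2+C\eta\delta(1+B^2)$. Iterating,
\begin{equation}\label{eqn:recursion}
D_{t+k}^2\le e^{-\mu\eta k}D_t^2+C\delta(1+B^2).
\end{equation}

Take $K=\{\theta^*\}$. Since $R^*\le1$, (\ref{eqn:size}) allows $B=C$, and so $\|\theta^{(t)}-\theta^*\|\le C(e^{-\mu\eta t/2}+\sqrt\delta)$. In particular, all iterates lie in a ball of constant radius. On that ball $R$ is $C$-Lipschitz and $|R_\xi-R|\le C\delta$. This proves (a).

For (b) we compare with an earlier iterate, a device familiar from last-iterate analyses \citep{shamir2013}. Take $K=\{R\le R(\theta^{(t)})\}$. Again (\ref{eqn:size}) allows $B=C$, and now $D_t=0$. So $D_{t+k}\le C\sqrt\delta$ by (\ref{eqn:recursion}), and $R(\theta^{(t+k)})\le R(\theta^{(t)})+C\sqrt\delta$. Replacing $R$ by $R_\xi$ costs $C\delta$.

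\medskip\noindent\textbf{Part (c).}
Put $\gamma=\delta^{1/10}$, $\theta=\theta^{(t)}$ and $g=g(\theta)$. By (\ref{eqn:key}) with $u=\theta^*$ and by (\ref{eqn:growth}), $\|g\|\,\|\theta-\theta^*\|\ge\mu\|\theta-\theta^*\|^2-C\delta$. Hence $\mu\gamma/2\le\|g\|\le C$.

Consider $h(a)=R_\xi(\theta+ag)$ for $|a|\le\sqrt\delta=\gamma^5$. With $\rho$ and $b$ evaluated at $\theta+ag$,
\[
h(a)=\E\Big[\rho|Z|+\epsilon b\,\psi\big(\log\rho+\log b+\log(2|Z|/\xi)\big)\Big]^2,\qquad\psi(q)=(1+e^{-2q})^{-1/2},
\]
where $\psi$ is replaced by $1$ if $\xi=0$. On this interval, $\rho$ and $b$ lie in $[\gamma/2,C]$, and they are norms of affine functions of $a$ with slope at most $C$. So $\rho,b,\log\rho,\log b$ have first derivatives bounded by $C/\gamma$ and second derivatives bounded by $C/\gamma^2$. Since $\psi'=\psi(1-\psi^2)$, the functions $\psi,\psi',\psi''$ are bounded on $\mathbb R$. The second derivative of the integrand is therefore bounded by $C(1+Z^2)/\gamma^2$, and $|h''|\le C/\gamma^2$ regardless of $\xi$.

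By (\ref{eqn:key}) with $u=\theta+\sqrt\delta\,g$ and by Lemma~\ref{lem:values}, $h(\sqrt\delta)-h(0)\ge\sqrt\delta\,\|g\|^2-C\delta$. Since $\eta\le\sqrt\delta$, the mean value theorem gives
\[
\frac{h(0)-h(-\eta)}{\eta}\ge\frac{h(\sqrt\delta)-h(0)}{\sqrt\delta}-\frac{C\sqrt\delta}{\gamma^2}\ge\frac{\mu^2\gamma^2}{4}-C\gamma^3>0 .
\]
As $h(-\eta)=R_\xi(\theta^{(t+1)})$, this proves (c).

\medskip
The last assertion of the theorem follows from (a), because (\ref{eqn:tuning}) gives $d/n\to0$, $\eta\to0$ and $\eta T\ge(\log\log n)/L\to\infty$.
\end{proof}

\section{Proofs for the counterexamples}\label{app:sharp}

We keep $v=1$, so (\ref{eqn:tuning}) gives $\xi\to0$ and $\eta=\xi/L$. Positive constants $c,C$ may now depend on $L$ and on the example, but not on $n$.

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Pass to a subsequence on which $\sigma\le C\xi$. Then $\|\theta_0\|\ge c$ for large $n$. By (\ref{eqn:lip}) and (\ref{eqn:cov}), with probability tending to one, $U(f)\le(d/n)^{1/6}=o(1)$ for $f(q)=q^2$ and $f(q)=|q|$. On this event $g$ is bounded on bounded sets, as in the last step of Lemma~\ref{lem:values}. We show that the iterates stay within $O(\xi)$ of $\theta_0$.

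Let $\Delta=\theta-\theta_0$ with $\|\Delta\|\le1$, and let $m=|r|+\epsilon sb$. The attacked residual is $m\sgn(r)$, and $x^\top\Delta=r+\sigma\zeta$. Hence
\[
\tfrac12g(\theta)^\top\Delta\ge\Pn\big[m\big(|r|-\sigma|\zeta|-\epsilon\|\Delta\|\big)\big].
\]
We have $m|r|\ge\epsilon sb|r|\ge\epsilon b|r|-\epsilon\xi/4$, as well as $(\Pn m^2)^{1/2}\le2\rho+\epsilon b$ and $\Pn\zeta^2\le4$. By Cauchy--Schwarz and $\rho\ge\sqrt\lambda\|\Delta\|$,
\begin{align*}
\tfrac12g(\theta)^\top\Delta&\ge\epsilon b(c_0-o(1))\rho-\epsilon\xi/4-(2\rho+\epsilon b)(2\sigma+\epsilon\|\Delta\|)\\
&\ge\epsilon\big[b\big(c_0\sqrt\lambda-\epsilon-o(1)\big)-2\rho\big]\|\Delta\|-C\xi .
\end{align*}
For large $n$, the bracket is at least $c$ when $\|\Delta\|$ is at most a small constant $c_1$. In that range, since $\eta=O(\xi)$,
\[
\|\Delta-\eta g(\theta)\|^2\le\|\Delta\|^2-\eta(c\|\Delta\|-C\xi).
\]
So a step cannot increase $\|\Delta\|$ when $C\xi/c\le\|\Delta\|\le c_1$, and every step from $\|\Delta\|\le c_1$ has length $O(\xi)$. By induction, $\|\theta^{(t)}-\theta_0\|=O(\xi)$ uniformly in $t$.

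At $\theta^{(T)}$ we therefore have $\rho=O(\xi)$ and $c\le b\le C$. The lower bound in (\ref{eqn:gap}) and Jensen's inequality give
\[
R(\theta^{(T)})-R_\xi(\theta^{(T)})\ge\frac{\epsilon^2b^2\xi^2}{4\rho^2b^2+\xi^2}\ge c .
\]
Since $R$ is Lipschitz on bounded sets, the two limits in (\ref{eqn:limits}) together would force the left side to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Theorem~\ref{thm:main} applies in each example. So $\theta^{(T)}\to\theta^*$ in probability and, with probability tending to one, all steps have length at most $M\xi$, where the constant $M$ does not depend on $\epsilon\in[0,2]$. By (\ref{eqn:population}), the one-sided derivatives of $R$ at $0$ are $-2\theta_0\pm2\epsilon c_0$. Thus $\theta^*>0$ if $\epsilon c_0<\theta_0$, and $\theta^*=0$ otherwise.

\medskip\noindent(i) For $k\ge0$ define
\[
J(k)=\E\Big[k|Z|\Big(1-\frac{2k|Z|}{\sqrt{4k^2Z^2+1}}\Big)\Big].
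\]
The integrand lies in $[0,1/4]$. So $J$ is continuous and positive on $(0,\infty)$, and it tends to $0$ at infinity by dominated convergence. At $\theta=k\xi$ we have $\rho^2=1-2\theta_0k\xi+k^2\xi^2$ and $R_\xi(k\xi)=\rho^2+2\epsilon\xi\,(c_0k\rho-J(k\rho))+O(k^2\xi^2)$. Hence, uniformly for bounded $k\ge0$,
\[
\frac{R_\xi(k\xi)-1}{2\xi}\to H(k):=-(\theta_0-\epsilon c_0)k-\epsilon J(k).
\]
Let $I_1=[1,1+M]$. Choose a closed interval $I_2$ of length $M$ to the right of $I_1$ with $\max_{I_2}J<\min_{I_1}J$. At $\epsilon=\theta_0/c_0=\sqrt\pi/2$ we have $\min_{I_2}H>\max_{I_1}H$. Fix a slightly smaller $\epsilon$ for which this still holds. Then $\theta^*>0$, so by time $T$ the iterates pass through $\xi I_1$ and then reach $\xi I_2$. For large $n$, the loss $R_\xi$ is larger at the first visit to $\xi I_2$ than at the last preceding visit to $\xi I_1$. Some step between these two visits increases it.

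\medskip\noindent(ii) The function $R_\xi$ is continuous, with $R_\xi\ge\rho^2$ and $R_\xi(0)=1$. So it has a global minimizer in $[-2,2]$. Take this point as $\theta^{(0)}$, so that no step can lower the loss. Since $R_\xi\to R$ uniformly on $[-2,2]$, (\ref{eqn:growth}) gives $\theta^{(0)}\to\theta^*$.

\medskip\noindent(iii) Here $\theta^*=0$, as $2c_0>1$. So, with probability tending to one, there is a first time $t\le T$ with $|\theta^{(t)}-\theta_0|\ge\sqrt\xi$, and this distance is at most $\sqrt\xi+M\xi$. At $\theta^{(t)}$, the upper bound in (\ref{eqn:gap}) gives $R-R_\xi\le C\xi/\rho\le C\sqrt\xi$. Therefore $R_\xi(\theta^{(t)})\ge R(\theta_0)-C\sqrt\xi$. At $\theta_0$, the lower bound in (\ref{eqn:gap}) gives
\[
R(\theta_0)-R_\xi(\theta_0)\ge c\,\mathbb P(\sigma|Z|\le\xi)\ge c\,\xi^{1/3}.
\]
Hence $R_\xi(\theta^{(t)})>R_\xi(\theta^{(0)})$ for large $n$, and one of the first $t$ steps increases the loss.
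\end{proof}

\end{document}
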